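\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\up}[1]{^{(#1)}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\UCB}{\mathtt{UCB}}
\newcommand{\LCB}{\mathtt{LCB}}

\title{The Cost of Finding the Optimal Fidelities\\ in Multi-Fidelity Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-fidelity multi-armed bandit, each arm can be observed at $M$ fidelities that differ in cost and bias. Identifying the best arm with confidence $1-\delta$ is known to cost $C^*L+o(L)$, where $L=\log(1/\delta)$ and $C^*$ depends on the instance. The price of learning which fidelities to use is hidden in the $o(L)$ term, and Wang, Wu, Chen and Lui (2023) asked how large it is. We give two answers. (a) On almost every Bernoulli or Gaussian instance, the optimal cost among consistent algorithms is $C^*L+(D+G+o(1))\log L$. Here $G$ is the value of an explicit linear program and is the price of fidelity selection, while $D$ is the price of not knowing the means. (b) For sub-Gaussian rewards with true means in $[0,1]$, one algorithm has cost $C^*(L+\tilde O(\sqrt{ML}+M))$ on every instance and for every $\delta$, and an excess of order $C^*\sqrt{ML}$ is unavoidable in the worst case. Neither algorithm needs estimates of the top two means as input.
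\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit problem~\cite{lai85}, a learner samples $K$ arms with unknown reward distributions. One standard objective is best arm identification (BAI) with fixed confidence~\cite{evendar06}: name the arm of largest mean with probability at least $1-\delta$, using few samples.

The multi-fidelity multi-armed bandit (MF-MAB) of Kandasamy et al.~\cite{kandasamy16} offers $M$ ways to sample each arm. Fidelity $m$ costs $\lambda\up m$, and its mean is within a known distance $\zeta\up m$ of the arm's true mean. In hyperparameter optimization, for example, a short training run is a cheap and biased substitute for a full one. The most useful fidelities of an arm depend on its unknown biases, so the learner must find them while looking for the best arm.

Write $L=\log(1/\delta)$. Wang et al.~\cite{wang23} proposed two fidelity selection procedures. As $\delta\to0$, their main theorem bounds the expected costs by
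\[
O(\tilde HL+\tilde G\log L)\quad(\textsc{Explore-A}),\qquad
O\Big(\tilde HL\sum_m\lambda\up m/\lambda\up1\Big)\quad(\textsc{Explore-B}).
\]
Here $\tilde H$ is a cost-weighted sum of inverse squared reward gaps, and $\tilde G$ is a sum of inverse squared differences between the efficiencies of fidelities. Both bounds need prior estimates of the top two means and an assumption on the second-best arm. Those authors suggested that the term $\tilde G\log L$ and the factor $\sum_m\lambda\up m/\lambda\up1$ reflect the cost of finding the optimal fidelities, and left it open to quantify that cost. Poiani et al.~\cite{poiani24} later found the exact leading term $C^*L$ and attained it without prior estimates. Their theorem leaves the remainder as $o(L)$, so it does not measure this cost.

\subsection{Contributions}

We sharpen both parts of the theorem of~\cite{wang23} and prove a lower bound for each. Table~\ref{tab} summarizes the results.

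Our \emph{gap-dependent} result identifies the coefficient of $\log L$ exactly. The algorithm \textsc{Certify} has cost $C^*L+(D+G+o(1))\log L$ on almost every instance (Theorem~\ref{thm:upA}). A consistent algorithm cannot have a smaller coefficient on a set of positive measure (Theorem~\ref{thm:lowA}). Thus a $\log\log(1/\delta)$ charge for fidelity selection is necessary. The charge grows like the inverse of an efficiency difference, whereas $\tilde G$ has the inverse square.

Our \emph{gap-free} result holds at every confidence level. The algorithm \textsc{Optimist} exceeds the cost $C^*L$ only by a factor $1+\tilde O(\sqrt{M/L}+M/L)$ (Theorem~\ref{thm:upB}). The number of arms and the costs enter this factor only through a logarithm. The term $\sqrt{M/L}$ is necessary (Theorem~\ref{thm:lowB}).

\begin{table}[h]
\centering\small
\caption{Expected cost of BAI in MF-MAB. The theorems give the precise conditions.}\label{tab}
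\begin{tabular}{lll}
\toprule
 & Gap-dependent & Gap-free\\\midrule
Wang et al.~\cite{wang23} & $O(\tilde HL+\tilde G\log L)$ & $O(\tilde HL\sum_m\lambda\up m/\lambda\up1)$\\
Poiani et al.~\cite{poiani24} & $C^*L+o(L)$ & none\\
Our upper bounds & $C^*L+(D+G+o(1))\log L$ & $C^*(L+\tilde O(\sqrt{ML}+M))$\\
Our lower bounds & $C^*L+(D+G-o(1))\log L$ & $C^*(L+\Omega(\sqrt{ML}))$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

MF-MAB was introduced for regret minimization~\cite{kandasamy16}. Its BAI version was studied by Poiani, Metelli and Restelli~\cite{poiani22} and by Wang et al.~\cite{wang23}. The closest work is~\cite{poiani24}, which extends the first-order theory of Garivier and Kaufmann~\cite{garivier16}. For one-parameter exponential families it proves $\E[\text{cost}]\ge C^*\log(1/(2.4\delta))$ and gives an algorithm with $\limsup_{\delta\to0}\E[\text{cost}]/L\le C^*$. For a single fidelity, the instance-wise complexity at finite confidence was recently determined up to constant factors~\cite{aronow26,yao26}.

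Several of our tools are classical. The program defining $G$ and its lower bound follow the regret theory of Lai and Robbins~\cite{lai85} and Graves and Lai~\cite{graves97}, with $L$ in the role of the horizon. The pilot, check and recovery steps of \textsc{Certify} follow Lattimore and Szepesv\'ari~\cite{lattimore17}. Terms like $D$ are familiar from mixture sequential tests~\cite{pollak75}, and our lower bound for $D$ adapts Rissanen's volume argument~\cite{rissanen84}. Second-order efficiency in sequential design was studied by Keener~\cite{keener84} for finite parameter spaces. \textsc{Optimist} combines LUCB~\cite{kalyanakrishnan12}, in the multi-fidelity form of~\cite{wang23}, with the optimistic allocations of Degenne, Koolen and M\'enard~\cite{degenne19}.

\section{Model}\label{sec:model}

There are $K\ge2$ arms and $M$ fidelities. The costs $0<\lambda\up1\le\dots\le\lambda\up M$ and the error bounds $\zeta\up m$ are known, with $\zeta\up M=0$ and $\zeta\up m>0$ for $m<M$. Let $\cP$ be the set of arm--fidelity pairs and $\cP_k$ the pairs of arm $k$. For $i=(k,m)$ we write $\lambda_i=\lambda\up m$, $\zeta_i=\zeta\up m$ and $\mu_i=\mu_k\up m$. A pull of $i$ costs $\lambda_i$ and returns an independent reward from a fixed distribution with mean $\mu_i\in I$. We treat two reward classes.
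\begin{itemize}
\item \emph{Bounded.} Rewards lie in $[0,1]$, $I=(0,1)$, and $d$ is the binary relative entropy. The \emph{reference} distributions are Bernoulli.
\item \emph{Sub-Gaussian.} Rewards are $1$-sub-Gaussian, $I=\R$, and $d(u,v)=(u-v)^2/2$. The \emph{reference} distributions are Gaussian with variance one.
\end{itemize}
In both classes rewards are $1$-sub-Gaussian, and the following standard facts hold.
\begin{itemize}
\item[(F1)] The map $v\mapsto d(u,v)-v^2/2$ is convex on the closure $\bar I$, and $d(u,v)\ge(u-v)^2/2$.
\item[(F2)] For $\theta,v\in I$, the map $u\mapsto d(u,\theta)-d(u,v)$ is affine. A reward $X$ with mean $\theta$ has $\E e^{d(X,\theta)-d(X,v)}\le1$.
\item[(F3)] The mean $\bar X_{i,n}$ of the first $n$ rewards of pair $i$ satisfies $\P(n\,d(\bar X_{i,n},\mu_i)\ge x)\le2e^{-x}$.
\end{itemize}

Let $\Theta$ be the set of $\mu\in I^{\cP}$ that satisfy the bias constraints $|\mu_k\up m-\mu_k\up M|\le\zeta\up m$ and have a unique arm of largest \emph{true mean} $\mu_k\up M$. When discussing a fixed instance we call this arm $1$. ``Almost every'' refers to Lebesgue measure on $\Theta$.

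An algorithm, possibly randomized, is \emph{$\delta$-correct} if on every instance it outputs a wrong arm with probability at most $\delta$. We write $N_i$ and $\hat\mu_i$ for the pull count and the empirical mean of pair $i$. The total cost is $\Lambda=\sum_i\lambda_iN_i$, evaluated at the stopping time.

\section{Best Arm Identification with Fixed Confidence}

Section~\ref{sec:lower} defines $C^*$, $G$ and $D$ and states the lower bounds. Section~\ref{sec:alg} gives the algorithms and Section~\ref{sec:upper} their guarantees. All proofs are in the appendices.

\subsection{Cost Complexity Lower Bounds}\label{sec:lower}

\paragraph{The leading coefficient $C^*$.}
Take arms $k\ne j$, an array $\nu\in\bar I^{\cP}$ and a level $\eta\in\bar I$. We move arm $k$ down to $\eta$ and arm $j$ up to $\eta$ by setting
\[
\theta^{kj}_i(\eta;\nu)=\begin{cases}\min\{\nu_i,\eta+\zeta_i\}&i\in\cP_k,\\ \max\{\nu_i,\eta-\zeta_i\}&i\in\cP_j,\\ \nu_i&\text{otherwise.}\end{cases}
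\]
For $n\in\R_+^{\cP}$ let $\varphi_{kj}(\eta;n,\nu)=\sum_in_i\,d(\nu_i,\theta_i^{kj}(\eta;\nu))$, which is convex in $\eta$, and let
\begin{equation}\label{eq:Z}
Z_{kj}(n,\nu)=\min_{\eta\in\bar I}\varphi_{kj}(\eta;n,\nu)=\min_{\theta\in\mathcal A_{kj}}\sum_in_i\,d(\nu_i,\theta_i).
\end{equation}
Here $\mathcal A_{kj}$ is the convex set of $\theta\in\bar I^{\cP}$ with $\theta_i-\zeta_i\le\theta_{i'}+\zeta_{i'}$ for all $i\in\cP_k$ and $i'\in\cP_j$. It contains every instance whose best arm is $j$. For $S\subseteq\cP$ consider the convex program
\[
\Opt(\nu,k,S):\quad\text{minimize }\sum_i\lambda_in_i\ \text{ over }n\ge0\text{ supported in }S\text{ with }Z_{kj}(n,\nu)\ge1\ \forall j\ne k.
\]
The constant $C^*=C^*(\mu)$ of~\cite{poiani24} is the value of $\Opt(\mu,1,\cP)$. We call the solutions of this program \emph{optimal allocations}.

\begin{lemma}[Reduced costs]\label{lem:dual}
Every $\mu\in\Theta$ has an optimal allocation. There are unique numbers $\eta_j\in(\mu_j\up M,\mu_1\up M)$ and $q_j>0$, for $j\ne1$, with the following properties. With $\theta^j=\theta^{1j}(\eta_j;\mu)$,
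\[
r_i:=\lambda_i-\sum_{j\ne1}q_j\,d(\mu_i,\theta^j_i)\ge0\quad\text{for all }i,\qquad\sum_{j\ne1}q_j=C^*.
\]
Moreover, $n\ge0$ is an optimal allocation if and only if $\sum_ir_in_i=0$ and each $\varphi_{1j}(\cdot;n,\mu)$ attains its minimum at $\eta_j$, with value $1$.
\end{lemma}

Thus $q_j$ is the price of a unit of evidence against arm $j$, and $r_i$ is the cost wasted by one pull of $i$. We write $r_i(u)$ for the same expression with $\mu_i$ replaced by $u$, also inside $\theta_i^j$, and with all $q_j,\eta_j$ held fixed.

\paragraph{The fidelity selection coefficient $G$.}
Suppose that the optimal allocation $w$ is unique, with support $S$, and that $r_i>0$ for $i\notin S$. Call $i\notin S$ \emph{live} if some $\mu'\in\Theta$ with $\mu'_S=\mu_S$ has $r_i(\mu'_i)<0$. Such a pair might be worth using, and pulls in $S$ cannot exclude this. For a live pair $i\in\cP_k$, let $u_i$ be the unique zero of the monotone function $r_i(\cdot)$. Define $\mu^{[i]}$ by changing $\mu_i$ to $u_i$ and moving the other fidelities $i'\in\cP_k$ only as far as the bias constraints require:
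\[
\mu^{[i]}_{i'}=\max\{\mu_{i'},u_i-\zeta_i-\zeta_{i'}\}\ \text{ if }k=1,\qquad
\mu^{[i]}_{i'}=\min\{\mu_{i'},u_i+\zeta_i+\zeta_{i'}\}\ \text{ if }k\ne1.
\]
The other arms are unchanged. Set
\begin{equation}\label{eq:G}
G(\mu)=\min\Big\{\sum_{i\notin S}r_ic_i\ :\ c\ge0,\ \sum_{i'\notin S}c_{i'}\,d(\mu_{i'},\mu^{[i]}_{i'})\ge1\text{ for every live }i\Big\},
\end{equation}
and let $c(\mu)$ be the minimizer of least Euclidean norm.

\paragraph{The estimation coefficient $D$.}
Let $R_j=\{i\in S:\theta_i^j\ne\mu_i\}$. This set contains a pair of arm $1$ and a pair of arm $j$. Put $e_j=|R_j|-1$ if $\partial\eta_j/\partial\mu_i\ne0$ for some $i\in R_j$, and $e_j=|R_j|$ otherwise. Locally, $e_j$ is the dimension of the set of instances that share the alternative $\theta^j$. Set
\[
D(\mu)=\frac12\sum_{j\ne1}q_je_j\ \in\ [C^*/2,\,MC^*].
\]

These definitions make sense almost everywhere. Call $\mu$ \emph{regular} if it has an open neighborhood in $\R^{\cP}$, contained in $\Theta$, on which
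\begin{itemize}
\item[(i)] the optimal allocation is unique and $r_i>0$ for all $i\notin S$;
\item[(ii)] the best arm, $S$, the set of live pairs, and all $R_j$ and $e_j$ are constant;
\item[(iii)] $w$, $q_j$, $\eta_j$, $u_i$ and $c$ are continuously differentiable.
\end{itemize}

\begin{lemma}\label{lem:regular}
For any costs and error bounds, almost every $\mu\in\Theta$ is regular.
\end{lemma}

A family of $\delta$-correct algorithms, one for each $\delta$, is \emph{efficient at} $\mu$ if, with reference rewards, $\E_\mu\Lambda\le C^*(\mu)L+o(L^a)$ for every $a>0$. It is \emph{consistent} if it is efficient at almost every $\mu$. As in~\cite{lai85}, this excludes algorithms that simply bet on one choice of fidelities. Any family with cost $C^*L+O(\log L)$ almost everywhere is consistent.

\begin{theorem}[Gap-dependent lower bound]\label{thm:lowA}
Consider Bernoulli or Gaussian reference rewards and a consistent family. For every bounded measurable $U\subseteq\Theta$ and every $\varepsilon>0$, the measure of
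\[
\{\mu\in U:\ \E_\mu\Lambda\le C^*(\mu)L+(D(\mu)+G(\mu)-\varepsilon)\log L\}
\]
tends to zero as $\delta\to0$. In particular, for almost every $\mu$,
\[
\limsup_{\delta\to0}\frac{\E_\mu\Lambda-C^*(\mu)L}{\log L}\ge D(\mu)+G(\mu).
\]
\end{theorem}

\begin{remark}[Comparison to $\tilde G$]\label{rem:G}
Taking $c_i=1/d(\mu_i,u_i)$ for live pairs gives $G\le\sum_{i\text{ live}}r_i/d(\mu_i,u_i)$. Equality holds when each $\mu^{[i]}$ differs from $\mu$ only at $i$. In the sub-Gaussian class, define the efficiency of $i\in\cP_j$, $j\neq1$, as $f_i=(\eta_j-\mu_i-\zeta_i)/\sqrt{\lambda_i}$. The largest efficiency of arm $j$ is $f_*=\sqrt{2/q_j}$, and
\[
\frac{r_i}{d(\mu_i,u_i)}=\frac{2(f_*^2-(f_i)_+^2)}{f_*^2(f_*-f_i)^2}\le\frac4{f_*(f_*-f_i)}.
\]
The last bound is tight within a factor of two when $f_i\ge0$. The corresponding term of $\tilde G$ has the form $(f_*-f_i)^{-2}$.
\end{remark}

When fidelities are almost equally efficient, $G$ is large. The next theorem shows what near-ties can cost at a fixed $\delta$.

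\begin{theorem}[Gap-free lower bound]\label{thm:lowB}
Let $K=2$, $3\le M\le L$ and $L\ge6$. Let $\lambda\up m=1$ and $\zeta\up m=1/4$ for $m<M$, and let $\lambda\up M=17$. For every $\delta$-correct algorithm there is a Gaussian instance with true means $1$ and $0$ on which $C^*\le32$ and
\[
\E\Lambda\ge C^*L+\tfrac1{400}\sqrt{(M-1)L}-96 .
\]
\end{theorem}

\subsection{Algorithm Design}\label{sec:alg}

Throughout, ties are broken by a fixed measurable rule.

\subsubsection{The Gap-Dependent Algorithm \textsc{Certify}}

Let $\ell=\lceil\log L\rceil$. We call $(k,S)$ a \emph{plan} of $\nu\in I^{\cP}$ if $k$ is the unique maximizer of $\nu_k\up M$ and $S$ is the support of a solution of $\Opt(\nu,k,\cP)$. Phase~I of Algorithm~\ref{alg:A} selects a plan. A wrong plan wastes cost of order $L$ but does not endanger correctness, so an error probability slightly below $1/L$ suffices there. Phase~II pulls only pairs in $S$, and drops each rival of $k$ as soon as a test excludes it. To ``raise $N_i$ to $x$'' means to pull $i$ until $N_i\ge x$.

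The routine \textsc{Fallback} discards all data and pulls every arm at fidelity $M$ in rounds. After $n$ rounds it outputs the empirical leader if its lead exceeds $2\sqrt{2\log(8Kn^2/\delta)/n}$. By (F3) and a union bound, it errs with probability at most $\delta/2$. Its expected cost on a fixed instance is $O(1+L)$. A call to \textsc{Fallback} ends the algorithm.

\begin{algorithm}[h]
\caption{\textsc{Certify}}\label{alg:A}
\begin{algorithmic}[1]
\State \textbf{if} $\ell<2KM$ \textbf{then} call \textsc{Fallback}
\State Pull every pair $\lceil\ell^{3/4}\rceil$ times, and let $\nu$ be the empirical means \Comment{Phase I}
\If{$\nu$ is regular and all $c_i(\nu)\le\ell/2$}
\State $(k,S)\gets$ the plan of $\nu$
\State $n_i\gets\ell^2$ for $i\in S$, and $n_i\gets\lceil(c_i(\nu)+\ell^{-1/8})\ell\rceil$ for $i\notin S$
\State Draw $n_i$ new rewards from each pair $i$, and let $\nu'$ be their means
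\State $\mathcal C\gets\{\mu'\in\Theta:\sum_in_i\,d(\nu'_i,\mu'_i)\le\ell+\sqrt\ell\}$
\State \textbf{if} $(k,S)$ is a plan of every $\mu'\in\mathcal C$ \textbf{then} go to Line~\ref{l:two}\label{l:accept}
\EndIf
\State Draw $\ell^2$ new rewards per pair; $(k,S)\gets$ a plan of their means; if none, call \textsc{Fallback}\label{l:recover}
\State Raise $N_i$ to $L/\sqrt\ell$ for all $i\in S$\label{l:two} \Comment{Phase II}
\State $\hat w\gets$ a solution of $\Opt(\hat\mu,k,S)$; if none has cost at most $\ell$, call \textsc{Fallback}
\State Raise $N_i$ to $\hat w_iL$ for all $i\in\cP_k$
\For{each $j\ne k$}
\For{stage $t=\lceil L/2\rceil,\dots,\lfloor2L\rfloor$}
\State Raise $N_i$ to $\hat w_it$ for all $i\in\cP_j$; leave this loop if \textsc{Test}$(j)$ passes
\EndFor
\State \textbf{if} \textsc{Test}$(j)$ never passed \textbf{then} call \textsc{Fallback}
\EndFor
\State \textbf{Output} $k$\label{l:out}
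\end{algorithmic}
\end{algorithm}

\paragraph{The test.}
The test uses all rewards, including those of Phase~I. Its threshold pays only for instances that have nearly the same closest alternative.

Partition $\mathcal B=(\bar I\cap[-\ell,\ell])^{\cP}$ into cubes of side $\ell^{-2}$, called \emph{blocks}. Cut each block into $\Gamma_{\max}=\lceil\sqrt L\rceil^{|S|}$ \emph{cells} by dividing each side indexed by $S$ into $\lceil\sqrt L\rceil$ equal parts. We identify a cell with its center $v$. Its \emph{anchor} is $a_j(v)=\theta^{kj}(\eta;v)_S$, where $\eta$ minimizes $\varphi_{kj}(\cdot;n,v)$ and $n$ solves $\Opt(v,k,S)$. If that program is infeasible, set $a_j(v)=0$. Let $\rho=\ell^2/\sqrt L$. Let $\Gamma_j(v)$ be the number of cells $v'$ in the block of $v$ with $\|a_j(v')-a_j(v)\|_\infty\le4\rho$.

\textsc{Test}$(j)$ fails if $\hat\mu\notin\mathcal B$. Otherwise let $v$ be the cell containing $\hat\mu$, and let $\hat\theta\in\mathcal A_{kj}$ attain $Z_{kj}(N,\hat\mu)$ in~\eqref{eq:Z}. Put $\Gamma=\Gamma_j(v)$ if $\|\hat\theta_S-a_j(v)\|_\infty\le\rho$, and $\Gamma=\Gamma_{\max}$ if not. The test passes when
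\begin{equation}\label{eq:test}
Z_{kj}(N,\hat\mu)-\sum_iN_i\,d(\hat\mu_i,v_i)\ge L+\log(Q\Gamma),\qquad Q=4K(4\ell^3)^{KM}.
\end{equation}

\subsubsection{The Gap-Free Algorithm \textsc{Optimist}}

Algorithm~\ref{alg:B} is for the sub-Gaussian class. Each round divides a budget of $\lambda\up1$ among the pairs. Pair $i$ accumulates a real number $x_i$ of \emph{credits} and is pulled so that $N_i=\lfloor x_i\rfloor$. An expensive fidelity is therefore pulled only after it has been paid for.

In round $t$ let $b_t=4\log(KMt)$ and $s_i=\sqrt{2b_t/N_i}$. If $N_i=0$, set $s_i=\infty$ and $\hat\mu_i=0$. Define
\[
\UCB_k=\min_{i\in\cP_k}(\hat\mu_i+\zeta_i+s_i),\qquad\LCB_k=\max_{i\in\cP_k}(\hat\mu_i-\zeta_i-s_i).
\]
For a candidate arm $k$, the optimistic margins are
\[
\tilde g_i(\eta)=\begin{cases}(\min\{1,\hat\mu_i-\zeta_i+s_i\}-\eta)_+&i\in\cP_k,\\(\eta-\max\{0,\hat\mu_i+\zeta_i-s_i\})_+&i\notin\cP_k,\end{cases}
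\]
and the optimistic program is
\begin{equation}\label{eq:optimistic}
\tilde C=\min\Big\{\sum_i\lambda_in_i:\ n\ge0,\ \sum_{i\in\cP_k\cup\cP_j}n_i\tilde g_i(\eta)^2\ge2\ \ \forall j\ne k,\ \forall\eta\in[0,1]\Big\}.
\end{equation}

\begin{algorithm}[h]
\caption{\textsc{Optimist}}\label{alg:B}
\begin{algorithmic}[1]
\State $x_i\gets0$ for all $i$
\For{$t=1,2,\dots$}
\If{some $k$ has $Z_{kj}((N-1)_+,\hat\mu)\ge\log(K/\delta)+M\log t$ for all $j\ne k$} \textbf{output} $k$
\EndIf
\State $k,k'\gets$ the arms with the largest and second largest $\UCB$
\If{$\LCB_k>\UCB_{k'}$ and \eqref{eq:optimistic} has a solution $n$} \Comment{allocation round}
\State $x_i\gets x_i+\lambda\up1n_i/\tilde C$ for all $i$
\Else \Comment{search round}
\State $x_i\gets x_i+\lambda\up1/(2M\lambda_i)$ for all $i\in\cP_k\cup\cP_{k'}$
\EndIf
\State Raise $N_i$ to $\lfloor x_i\rfloor$ for all $i$
\EndFor
\end{algorithmic}
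\end{algorithm}

\subsection{Cost Complexity Upper Bound Analysis}\label{sec:upper}

\begin{theorem}[Gap-dependent upper bound]\label{thm:upA}
In either reward class, \textsc{Certify} is $\delta$-correct for every $\delta\in(0,1)$. On every instance, $\limsup_{\delta\to0}\E\Lambda/L\le C^*(\mu)$. On every instance with regular means $\mu$,
\[
\E\Lambda\le C^*(\mu)L+(D(\mu)+G(\mu))\log L+O\big((\log L)^{7/8}\big)\qquad(\delta\to0),
\]
where the implied constant depends on the instance.
\end{theorem}

\begin{theorem}[Gap-free upper bound]\label{thm:upB}
In the sub-Gaussian class, \textsc{Optimist} is $\delta$-correct. There is a universal constant $C_0$ such that, for every $\delta\in(0,1)$ and every instance with true means in $[0,1]$,
\[
\E\Lambda\le C^*\Big(L+C_0\sqrt{MLB}+C_0MB^2\Big),\qquad B=\log\frac{M(1+L)C^*}{\lambda\up1}.
\]
\end{theorem}

Theorem~\ref{thm:upB} covers rewards in $[0,1]$, with $C^*$ computed from the quadratic divergence.

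\paragraph{\textsc{Certify} \textit{vs.} \textsc{Optimist}.}
On a fixed regular instance, \textsc{Certify} has the better guarantee as $\delta\to0$. Its purpose is to identify the optimal coefficient, and we do not claim that it is practical. The guarantee of \textsc{Optimist} is uniform over instances and allows ties between fidelities. Its cost is $(1+o(1))C^*L$ whenever $L/(MB^2)\to\infty$, even if $K$, $M$ and the instance vary with $\delta$.

\begin{remark}[Tightness of the bounds]
\textsc{Certify} is consistent by Lemma~\ref{lem:regular}. Theorems~\ref{thm:lowA} and~\ref{thm:upA} therefore give $\limsup(\E\Lambda-C^*L)/\log L=D+G$ for \textsc{Certify} on almost every Bernoulli or Gaussian instance. On the instances of Theorem~\ref{thm:lowB} we have $B=O(\log L)$, so the gap-free bounds on $\E\Lambda-C^*L$ match up to powers of $\log L$. We claim optimality only for the reference distributions.
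\end{remark}

\section{Future Directions}

The factor $\sqrt B$ in the middle term of Theorem~\ref{thm:upB} has no counterpart in Theorem~\ref{thm:lowB}, and we do not know its optimal form. We also do not know a single algorithm that has both of our guarantees. Finally, the exact second-order term remains open on the null set of non-regular instances.

\begin{thebibliography}{99}\small
\bibitem{aronow26} P.~M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem{auer02} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32, 2002.
\bibitem{degenne19} R. Degenne, W. Koolen, P. M\'enard. Non-asymptotic pure exploration by solving games. \emph{NeurIPS}, 2019.
\bibitem{dries98} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
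\bibitem{evendar06} E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR} 7, 2006.
\bibitem{garivier16} A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{graves97} T. Graves, T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.} 35, 1997.
\bibitem{kalyanakrishnan12} S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. \emph{ICML}, 2012.
\bibitem{kandasamy16} K. Kandasamy, G. Dasarathy, B. P\'oczos, J. Schneider. The multi-fidelity multi-armed bandit. \emph{NeurIPS}, 2016.
\bibitem{kaufmann16} E. Kaufmann, O. Capp\'e, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR} 17, 2016.
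\bibitem{keener84} R. Keener. Second order efficiency in the sequential design of experiments. \emph{Ann. Statist.} 12, 1984.
\bibitem{lai85} T.~L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6, 1985.
\bibitem{lattimore17} T. Lattimore, C. Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem{poiani24} R. Poiani, R. Degenne, E. Kaufmann, A.~M. Metelli, M. Restelli. Optimal multi-fidelity best-arm identification. \emph{NeurIPS}, 2024. arXiv:2406.03033.
\bibitem{poiani22} R. Poiani, A.~M. Metelli, M. Restelli. Multi-fidelity best-arm identification. \emph{NeurIPS}, 2022.
\bibitem{pollak75} M. Pollak, D. Siegmund. Approximations to the expected sample size of certain sequential tests. \emph{Ann. Statist.} 3, 1975.
\bibitem{rissanen84} J. Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Trans. Inform. Theory} 30, 1984.
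\bibitem{robbins70} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1970.
\bibitem{wang23} X. Wang, Q. Wu, W. Chen, J.~C.~S. Lui. Multi-fidelity multi-armed bandits revisited. arXiv:2306.07761, 2023.
\bibitem{wilkie96} A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
\bibitem{yao26} J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Proofs for the Allocation Program}

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $J_j=[\mu_j\up M,\mu_1\up M]\subset I$. To the right of $J_j$, the terms of arm $1$ in $\varphi_{1j}(\cdot;n,\mu)$ vanish and those of arm $j$ are nondecreasing. The situation to the left is symmetric. So the minimum in~\eqref{eq:Z} may be taken over $J_j$. Each term is convex and $C^1$ on $I$, and wherever it is positive it is strictly monotone and locally strongly convex. The derivative vanishes at a minimizer, which gives the following.
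\begin{quote}
$(*)$ If $Z_{1j}(n,\mu)>0$, the minimizer is unique, both arms contribute a positive term there, and it lies in the interior of $J_j$.
\end{quote}

Large weights on fidelity $M$ are strictly feasible, and the objective is coercive. Hence an optimal allocation $w$ exists. Let $\eta_j$ be its minimizers. By $(*)$ and Danskin's theorem, the concave function $n\mapsto\min_{J_j}\varphi_{1j}(\cdot;n,\mu)$ has gradient $(d(\mu_i,\theta_i^j))_i$ at $w$. The Karush--Kuhn--Tucker conditions give $q_j\ge0$ with $r_i\ge0$, $r_iw_i=0$ and $q_j(Z_{1j}(w,\mu)-1)=0$. Some $i\in\cP_j$ has $w_i>0$, so $q_j=\lambda_i/d(\mu_i,\theta_i^j)>0$. For every feasible $n$,
\begin{equation}\label{eq:weak}
\sum_i\lambda_in_i=\sum_ir_in_i+\sum_jq_j\varphi_{1j}(\eta_j;n,\mu)\ge\sum_jq_j,
\end{equation}
with equality at $w$. The equality case is the stated description of the optimal allocations. Uniqueness follows from $(*)$ and the formula for $q_j$.\qed

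\subsection{Changing the Means Outside the Support}

\begin{lemma}\label{lem:slice}
Let $w$ be an optimal allocation of $\mu\in\Theta$, with support $S$. Let $\Sigma$ be the convex set of $\mu'\in I^{\cP}$ that satisfy the bias constraints and $\mu'_S=\mu_S$.
\begin{itemize}
\item[(a)] Every $\mu'\in\Sigma$ lies in $\Theta$ and has best arm $1$. If $r_i(\mu_i')\ge0$ for all $i$, then $w$ is optimal for $\mu'$. Otherwise $C^*(\mu')<C^*(\mu)$.
\item[(b)] Let $\mu$ be regular and $i$ live, and view $\Sigma$ as a subset of $\R^{\cP\setminus S}$. Then $\mu^{[i]}$ is in the closure of the open set $O_i=\{\mu'\in\operatorname{int}\Sigma:r_i(\mu'_i)<0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By $(*)$, for each $j$ there are $i\in S\cap\cP_1$ and $i'\in S\cap\cP_j$ with $\mu_i-\zeta_i>\eta_j>\mu_{i'}+\zeta_{i'}$. So arm $1$ beats arm $j$ under $\mu'$. The functions $\varphi_{1j}(\cdot;w,\cdot)$ involve only coordinates in $S$, so $w$ is feasible for $\mu'$. If all $r_i(\mu'_i)\ge0$, then \eqref{eq:weak} at $\mu'$ shows that $w$ is optimal. Conversely, if $w$ is optimal for $\mu'$, the preceding proof produces the same $\eta_j$ and $q_j$ at $\mu'$. Hence all $r_i(\mu_i')\ge0$.

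(b) Let $i\in\cP_j$ with $j\ne1$; the case of arm $1$ is symmetric. A witness $\mu'$ of liveness has $\mu'_i<u_i<\mu_i$. For $i'\in S\cap\cP_j$ we have $\mu_{i'}=\mu'_{i'}\le\mu'_i+\zeta_i+\zeta_{i'}$, so $\mu^{[i]}_S=\mu_S$.

Put $t=u_i+\zeta_i$. If $t\ge\mu_j\up M$, only coordinate $i$ changes, and it stays within its constraint. Otherwise the new true mean is $t$, and each coordinate $i'\in\cP_j$ lies in $[t-\zeta_{i'},t+\zeta_{i'}]$. Thus $\mu^{[i]}\in\Sigma$. Since $\mu\in\operatorname{int}\Sigma$, moving $\mu'$ slightly towards $\mu$ gives a point of $O_i$. The open segment from that point to $\mu^{[i]}$ lies in $O_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regular}}

All our sets and functions are first-order definable in the real exponential field, which is o-minimal~\cite{wilkie96}. We use two consequences~\cite[Chapters 6 and 7]{dries98}. First, a definable family of nonempty sets has a definable selection. Second, a definable function on an open set is $C^1$ on a definable open subset whose complement is null. If it takes finitely many values, it is locally constant there.

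The boundary of $\Theta$ is null, so we work in its interior. Select definably an optimal allocation $w(\mu)$ whose support $S(\mu)$ has the least possible size. Restrict to an open set of full measure on which $S$ and the best arm are locally constant.

Suppose that $r_i=0$ for some $i\notin S$ at a point $\mu$ of this set. The function $r_i(\cdot)$ is strictly monotone near its zero, so a small change of $\mu_i$ gives $\mu'$ with $r_i(\mu'_i)<0$. Lemma~\ref{lem:slice}(a) gives $C^*(\mu')<C^*(\mu)$. But $w(\mu')$ is supported on $S$, so it is feasible for $\mu$, a contradiction. Hence $r_i>0$ off $S$.

By Lemma~\ref{lem:dual}, the optimal allocations are now the nonnegative solutions, supported in $S$, of the linear equations $\varphi_{1j}(\eta_j;n,\mu)=1$ and $\partial_\eta\varphi_{1j}(\eta_j;n,\mu)=0$. If there were two, the line through them would contain one with smaller support. This proves (i). Applying the second o-minimal fact to the remaining quantities, in the order of their definition, gives (ii) and (iii) off a null set.\qed

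\section{Proofs of the Lower Bounds}

\subsection{A Cost Decomposition}

Fix $\mu\in\Theta$. For $\eta\in J_j$ let
\[
Y_j(\eta)=\sum_iN_i\big[d(\hat\mu_i,\theta^{1j}_i(\eta;\mu))-d(\hat\mu_i,\mu_i)\big],\qquad Y_j=Y_j(\eta_j).
\]
By (F2), $Y_j(\eta)-\varphi_{1j}(\eta;N,\mu)$ is a fixed linear combination of the centered sums $N_i(\hat\mu_i-\mu_i)$. The equality in~\eqref{eq:weak} therefore gives
\begin{equation}\label{eq:decomp}
\Lambda-C^*L=\sum_ir_iN_i+\sum_{j\ne1}q_j(Y_j-L)+W,
\end{equation}
where $W$ is another such combination. If $\E\Lambda<\infty$, then $\E W=0$ by Wald's identity. This holds for all reward distributions in the class.

In the rest of this appendix, rewards have the reference distributions. Then $Y_j(\eta)$ is the log-likelihood ratio of $\mu$ against $\theta^{1j}(\eta;\mu)$. We also use the following consequence of~\cite[Lemma 1]{kaufmann16}. If an event $A$ is determined at a stopping time that is finite under $\mu$, and the counts are taken at that time, then
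\begin{equation}\label{eq:kl}
\sum_i\E_\mu[N_i]\,d(\mu_i,\mu'_i)\ge\mathrm{kl}(\P_\mu(A),\P_{\mu'}(A))\ge\P_\mu(A)\log\frac1{\P_{\mu'}(A)}-\log2.
\end{equation}

\begin{lemma}\label{lem:under}
Consider a $\delta$-correct algorithm with $\E_\mu\Lambda<\infty$, and let $\eta\in J_j$ and $\theta=\theta^{1j}(\eta;\mu)$. Then $\P_\theta(\text{output }1)\le\delta$ and $\E_\mu(L-Y_j(\eta))_+\le3$. Consequently
\begin{equation}\label{eq:V}
V:=\sum_ir_iN_i+\sum_jq_j(Y_j-L)_+\quad\text{satisfies}\quad\E_\mu V\le\E_\mu\Lambda-C^*L+3C^*.
\end{equation}
\end{lemma}

\begin{proof}
The array $\theta$ satisfies the bias constraints and gives arms $1$ and $j$ the same true mean. So it is a limit of instances whose best arm is not $1$. The probability of outputting $1$ within a fixed number of pulls is continuous in the means, which proves the first claim.

A change of measure gives $\P_\mu(\text{output }1,\,Y_j(\eta)\le L-x)\le e^{-x}$ and $\P_\mu(Y_j(\eta)\le-x)\le e^{-x}$. On a wrong output, use $(L-Y)_+\le L+(-Y)_+$. Integrating gives $\E_\mu(L-Y_j(\eta))_+\le1+\delta L+1\le3$. Now \eqref{eq:V} follows from~\eqref{eq:decomp}.
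\end{proof}

\begin{lemma}\label{lem:conc}
Let the family be efficient at $\mu$.
\begin{itemize}
\item[(a)] For $C^*<x<y$ and $a>0$, we have $\P_\mu(xL\le\Lambda\le yL)=o(L^{a-1})$.
\item[(b)] $\Lambda/L\to C^*$ in probability. If the optimal allocation $w$ is unique, then $N/L\to w$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\gamma=(x-C^*)/2$. On the event in question, \eqref{eq:decomp} forces $V\ge\gamma L$ or $W\ge\gamma L$. The first has probability $o(L^{a-1})$ by~\eqref{eq:V} and Markov's inequality. All counts are $O(L)$ on the event, so the second has probability $e^{-\Omega(L)}$ by the sub-Gaussian maximal inequality.

(b) The vector $N/L$ is tight, so every centered sum is $o(L)$ in probability. The first claim follows from~\eqref{eq:decomp} and Lemma~\ref{lem:under}. That lemma also gives $\varphi_{1j}(\eta;N/L,\mu)\ge1-o(1)$ in probability, for each $j$ and each rational $\eta\in J_j$. Hence every subsequential weak limit of $N/L$ is almost surely feasible with cost $C^*$, and so equals $w$.
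\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowA}}

\paragraph{Step 1. For almost every $\mu$, $\liminf\sum_ir_i\E_\mu N_i/\log L\ge G$.}
There are finitely many possible supports. By Fubini's theorem, almost every $\mu$ is regular and such that the family is efficient at $\mu$ and at almost every point of the set $\Sigma$ of Lemma~\ref{lem:slice}. Fix such a $\mu$, a live pair $i$, and a point $\mu'\in O_i$ at which the family is efficient.

By Lemma~\ref{lem:slice}(a), $\gamma=(C^*(\mu)-C^*(\mu'))/2>0$. Let $A=\{|\Lambda/L-C^*(\mu)|\le\gamma\}$. Lemma~\ref{lem:conc} gives $\P_\mu(A)\to1$ and $\P_{\mu'}(A)=o(L^{a-1})$ for all $a>0$. By~\eqref{eq:kl},
\[
\sum_{i'\notin S}\E_\mu[N_{i'}]\,d(\mu_{i'},\mu'_{i'})\ge(1-o(1))\log L.
\]
Suppose the liminf is finite, and take a sequence of $\delta$ attaining it. Since $r_{i'}>0$ off $S$, we may assume that $\E_\mu N_{i'}/\log L\to\bar c_{i'}<\infty$ for all $i'\notin S$. Then $\sum_{i'\notin S}\bar c_{i'}d(\mu_{i'},\mu'_{i'})\ge1$ on a dense subset of $O_i$. By Lemma~\ref{lem:slice}(b), it also holds at $\mu^{[i]}$. So $\bar c$ is feasible in~\eqref{eq:G}, which proves the claim.

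\paragraph{Step 2. Locally in measure, $\E_\mu Y_j\ge L+(e_j/2-o(1))\log L$.}
Fix $j$ and a regular point. On a small neighborhood $U_0$ of it we choose coordinates $(y,z)$, with $y=\mu_T$ for a set $T\subseteq R_j$ of size $e_j$.
\begin{itemize}
\item If $\partial\eta_j/\partial\mu_{i_0}\ne0$ for some $i_0\in R_j$, take $T=R_j\setminus\{i_0\}$ and $z=(\mu_{\cP\setminus R_j},\eta_j)$.
\item Otherwise take $T=R_j$ and $z=\mu_{\cP\setminus R_j}$. In this case $\eta_j$ is locally a function of $z$.
\end{itemize}
In both cases $z$ determines $\theta^j$. For small $U_0$, the change of coordinates and its inverse have bounded Jacobians, and $w_i\ge2\gamma$ on $U_0$ for all $i\in S$ and some $\gamma>0$.

Fix $\varepsilon\in(0,1/4)$, and put $\kappa=e_j/2-2\varepsilon>0$ and $p=\varepsilon/(5(\kappa+\varepsilon))$. Let $F_\delta$ be the set of $\mu\in U_0$ with
\[
\E_\mu\Lambda<\infty,\qquad\P_\mu\big(\min_{i\in S}N_i\ge\gamma L\big)\ge1-p,\qquad\E_\mu Y_j\le L+\kappa\log L.
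\]
By consistency, Lemma~\ref{lem:conc}(b) and dominated convergence, the first two conditions fail on a set of vanishing measure. It remains to show that $F_\delta$ has vanishing measure.

Let $\mu\in F_\delta$. Then $\E_\mu(Y_j-L)_+\le\kappa\log L+3$. For large $L$, Markov's inequality shows that $Y_j\le L+(\kappa+\varepsilon)\log L$ with probability at least $4p$. Doob's inequality for the backward martingale of sample means gives
\[
\P_\mu\Big(\sup_{n\ge\gamma L}|\bar X_{i,n}-\mu_i|>\alpha/\sqrt L\Big)\le\frac1{\gamma\alpha^2}.
\]
Choose $\alpha$ with $e_j/(\gamma\alpha^2)\le p$, and let $A_y=\{\text{output }1,\ \|\hat\mu_T-y\|_\infty\le\alpha/\sqrt L\}$. Once $\delta\le p$, the event $A_y\cap\{Y_j\le L+(\kappa+\varepsilon)\log L\}$ has $\P_\mu$-probability at least $p$. Changing measure,
\[
\P_{\theta^j}(A_y)\ge p\,\delta L^{-\kappa-\varepsilon}.
\]
For fixed $z$, the measure $\P_{\theta^j}$ does not depend on $y$. By Fubini's theorem and Lemma~\ref{lem:under},
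\[
\int\P_{\theta^j}(A_y)\,dy\le(2\alpha/\sqrt L)^{e_j}\,\delta.
\]
So each $z$-section of $F_\delta$ has measure $O(L^{\kappa+\varepsilon-e_j/2})=O(L^{-\varepsilon})$, uniformly in $z$. Integrating over $z$ finishes the step.

\paragraph{Step 3. Add the two bounds.}
Up to arbitrarily small measure, $U$ is covered by finitely many neighborhoods from Step~2. Take expectations in~\eqref{eq:decomp}, and apply Step~1 to the first sum and Step~2 to each term of the second. This proves the first assertion. The second follows because convergence in measure implies almost everywhere convergence along a subsequence.\qed

\subsection{Proof of Theorem~\ref{thm:lowB}}

We hide one slightly better fidelity, as in the minimax regret bound of~\cite{auer02}.

\paragraph{Step 1. Construct the instances.}
In $\mu^0$, all fidelities of arm $1$ have mean $1$, and all fidelities of arm $2$ have mean $0$. For $1\le m<M$, obtain $\mu^m$ by adding $\varepsilon=\frac1{30}\sqrt{(M-1)/L}\le\frac1{30}$ to the mean of $(1,m)$.

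For $\mu^m$, put $\gamma=1/4+\varepsilon/2$, $\eta_2=1/2+\varepsilon/2$ and $q_2=2/\gamma^2\le32$. The reduced cost is $0$ for $(1,m)$ and for the cheap fidelities of arm $2$. It is $8\varepsilon/(1+2\varepsilon)^2\ge2\varepsilon$ for the other cheap fidelities of arm $1$, and at least $1$ at fidelity $M$. Weight $1/\gamma^2$ on each of $(1,m)$ and $(2,1)$ is feasible and costs $q_2$. By~\eqref{eq:weak} these are the quantities of Lemma~\ref{lem:dual}, and $C^*(\mu^m)\le32$. In the same way, $C^*(\mu^0)=32$.

Let $R$ be the largest value of $\E\Lambda-C^*L$ over these $M$ instances. We may assume $R\le L$, since otherwise the theorem holds.

\paragraph{Step 2. Find a neglected fidelity.}
Let $\bar N$ be the total number of pulls of arm $1$. The array $\theta^{12}(0;\mu^0)$ differs from $\mu^0$ only on arm $1$, with divergence at most $1/2$ per pull. Apply~\eqref{eq:kl} to the run halted before $\bar N$ exceeds $L/2$, and use Lemma~\ref{lem:under}. This gives
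\[
\P_{\mu^0}(\bar N\le L/2,\ \text{output }1)\le\tfrac14+\tfrac{\log2}L\le\tfrac38.
\]
So $E=\{\bar N>L/2\}$ has probability at least $0.6$ under $\mu^0$.

Let $A_m=\{\bar N-N_{(1,m)}\ge L/4\}$. The events $E\setminus A_m$ are disjoint. Hence at least $M-2\ge(M-1)/2$ values $m<M$ have $\P_{\mu^0}(A_m)\ge0.3$. Since $\E_{\mu^0}\Lambda\le33L$, one of them also has $\E_{\mu^0}N_{(1,m)}\le66L/(M-1)$.

\paragraph{Step 3. Bound the cost.}
For this $m$ and $\mu'=\mu^m$, the left side of~\eqref{eq:kl} is at most $33/900$. Pinsker's inequality gives $\P_{\mu^m}(A_m)\ge0.16$. Applying~\eqref{eq:V} at $\mu^m$,
\[
R+96\ge2\varepsilon\cdot\frac L4\cdot0.16\ge\frac{\sqrt{(M-1)L}}{400}.
\]
This is the claimed bound.\qed

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:upA}}

\paragraph{Step 1. Correctness.}
We may assume $\ell\ge2KM$. In this step let $j$ denote the true best arm. Fix $k\ne j$ and $S$. For each cell $v$, (F2) shows that
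\[
E_v=\exp\sum_iN_i\big[d(\hat\mu_i,\mu_i)-d(\hat\mu_i,v_i)\big]
\]
is a nonnegative supermartingale starting at $1$. Call $v$ \emph{near} if $\|a_j(v)-\mu_S\|_\infty\le2\rho$. Let $\pi(v)=1/\Gamma_j(v)$ for near cells and $\pi(v)=1/\Gamma_{\max}$ for the others. The anchors of near cells are within $4\rho$ of each other, so $\pi$ sums to at most $2$ on each block.

Suppose \textsc{Test}$(j)$ passes with this $(k,S)$ and with cell $v$. We claim that $E_v\ge Q/(\delta\pi(v))$. Since $\mu\in\mathcal A_{kj}$ and $\hat\theta$ is the minimizer over this convex set, (F1) gives
\[
\sum_iN_i\,d(\hat\mu_i,\mu_i)\ge Z_{kj}(N,\hat\mu)+\frac12\sum_iN_i(\mu_i-\hat\theta_i)^2.
\]
If $\Gamma\ge1/\pi(v)$, the claim follows from~\eqref{eq:test}. Otherwise $v$ is not near and $\|\hat\theta_S-a_j(v)\|_\infty\le\rho$, so $\|\hat\theta_S-\mu_S\|_\infty>\rho$. Since $N_i\ge L/\sqrt\ell$ on $S$, the last term above is then at least $\ell^{7/2}/2\ge KM\ell\ge\log\Gamma_{\max}$. The claim follows again.

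There are at most $(2\ell^3)^{KM}$ blocks. By Ville's inequality and a union bound over $k$, $S$ and $v$, Line~\ref{l:out} errs with probability at most $K2^{KM}\cdot2(2\ell^3)^{KM}\delta/Q=\delta/2$. \textsc{Fallback} adds at most $\delta/2$.

\medskip
From now on the best arm is $1$, $L$ is large, and implied constants are deterministic and may depend on the instance. Phase~I pulls each pair at most $3\ell^2$ times. The cost incurred outside \textsc{Fallback} is always $O(L\ell)$.

\paragraph{Step 2. A good event.}
Call the outcome of Phase~I \emph{adequate} if it is $(1,S')$ and $\Opt(\mu,1,S')$ has value $C^*$. For regular $\mu$ we also require that $S'$ be the support of $w$.

By (F3), $\E\exp((1-1/\ell)n_i\,d(\nu'_i,\mu_i))\le2\ell$, conditionally on $\nu$. By independence, the probability that $\mathcal C$ is formed and misses $\mu$ is at most $(2\ell)^{KM}e^{2-\ell-\sqrt\ell}$. If $\mu\in\mathcal C$, a plan accepted at Line~\ref{l:accept} is adequate.

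The reciprocal of the value of $\Opt(\nu,1,S')$ is the maximum of $\min_jZ_{1j}(n,\nu)$ over unit-cost $n$ supported in $S'$. It is therefore continuous in $\nu\in I^{\cP}$. There are finitely many $S'$, so all plans of arrays close enough to $\mu$ are adequate; for regular $\mu$ we also use (i) and (ii). Hence Line~\ref{l:recover} fails to give an adequate plan with probability $e^{-\Omega(\ell^2)}$.

Let $\cG$ be the event that Phase~I is adequate and that $|\bar X_{i,n}-\mu_i|\le\ell/\sqrt n$ for all $i$ and all $n\le L^2$. The bounds above and (F3) give
\begin{equation}\label{eq:bad}
\P(\cG^c)\le L^{-1}e^{-\sqrt\ell/2}.
\end{equation}
Thus $\cG^c$ contributes $o(1)$ to the expected cost, including the cost of \textsc{Fallback}.

On $\cG$ we have $\hat\mu\in\mathcal B$ at every test. Also $\sum_iN_id(\hat\mu_i,v_i)=O(1)$. Indeed, pairs outside $S'$ have $N_i\le3\ell^2$ and $d(\hat\mu_i,v_i)\le\ell^{-2}$; in the bounded class this uses $d(u,v)\le(u-v)^2/(v(1-v))$. Pairs in $S'$ have $N_i=O(L\ell)$ and $d(\hat\mu_i,v_i)=O(\ell^{-4}/L)$. Hence, on $\cG$,
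\begin{equation}\label{eq:sandwich}
Z_{1j}(N,\hat\mu)\ge L+\ell^2\ \Longrightarrow\ \textsc{Test}(j)\text{ passes}\ \Longrightarrow\ Z_{1j}(N,\hat\mu)\ge L.
\end{equation}

\paragraph{Step 3. The first-order bound on every instance.}
On $\cG$, $\hat\mu_{S'}=\mu_{S'}+o(1)$ throughout Phase~II. By continuity, $\hat w$ exists and lies within $o(1)$ of the compact set of optimal allocations of $\mu$.

For an optimal allocation $w$ and a fixed $j$, let $w^s$ be $w$ with the weights of arm $j$ multiplied by $s>0$. The function $z(s)=Z_{1j}(w^s,\mu)$ is concave and $z(1)=1$. By $(*)$ and Danskin's theorem, $z'(s)>0$. Fix $\varepsilon\in(0,1)$. By compactness, $z(1+\varepsilon)-1$ is bounded away from zero over all $w$ and $j$. So by~\eqref{eq:sandwich}, on $\cG$ every test passes by stage $\lceil(1+\varepsilon)L\rceil$. This gives $\E\Lambda\le(1+\varepsilon)C^*L+o(L)$.

\medskip
In the remaining steps $\mu$ is regular, and $S$ is the support of its optimal allocation $w$. Counts and the statistics $Y_j$ exclude the pulls of \textsc{Fallback}.

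\paragraph{Step 4. Prove $\sum_ir_i\E N_i\le G\ell+O(\ell^{7/8})$.}
With probability $1-O(e^{-\ell^{1/4}/2})$, both $\nu$ and $\nu'$ are defined and within $\ell^{-1/4}$ of $\mu$ in every coordinate. Then $\nu$ is regular with plan $(1,S)$, and by (iii),
\[
(c_i(\mu)+\tfrac12\ell^{-1/8})\ell\le n_i\le c_i(\mu)\ell+O(\ell^{7/8})\qquad(i\notin S).
\]
We show that Line~\ref{l:accept} then accepts.

Let $\mu'\in\mathcal C$. By (F1), $\mu'_S=\mu_S+O(\ell^{-1/4})$. So the array $\mu''$ that equals $\mu'$ on $S$ and $\mu$ elsewhere lies in the regular neighborhood of $\mu$. Suppose $(1,S)$ is not a plan of $\mu'$. By Lemma~\ref{lem:slice}(a) at $\mu''$, some $i\notin S$ has negative reduced cost at $\mu'_i$, computed with the prices and levels of $\mu''$. This pair is live for $\mu''$, hence for $\mu$. Moreover, $\mu'_i$ lies beyond $u_i(\mu'')=u_i(\mu)+O(\ell^{-1/4})$, as seen from $\mu_i$.

Now use $|\mu'_{i'}-\mu'_i|\le\zeta_i+\zeta_{i'}$ for the other fidelities $i'$ of the same arm. In every coordinate where $\mu^{[i]}$ differs from $\mu$, the array $\mu'$ has moved at least as far in the same direction, up to $O(\ell^{-1/4})$. Therefore
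\begin{align*}
\sum_{i'}n_{i'}\,d(\nu'_{i'},\mu'_{i'})
&\ge\ell\sum_{i'\notin S}\big(c_{i'}(\mu)+\tfrac12\ell^{-1/8}\big)d(\mu_{i'},\mu^{[i]}_{i'})-O(\ell^{3/4})\\
&\ge\ell+\tfrac12d(\mu_i,u_i)\,\ell^{7/8}-O(\ell^{3/4})>\ell+\sqrt\ell.
\end{align*}
This contradicts $\mu'\in\mathcal C$, so the plan is accepted.

Outside this likely event, pairs $i\notin S$ receive $O(\ell^2)$ pulls if Phase~I is adequate, and $O(L\ell)$ pulls otherwise. By the probability bound above and~\eqref{eq:bad}, both cases contribute $o(1)$. Since $r_i=0$ on $S$, the claim follows.

\paragraph{Step 5. Locate the stage at which arm $j$ is dropped.}
Let
\[
\omega=L^{-1/2}+\max_{i\in S}\ \max_{L/\sqrt\ell\le n\le L^2}|\bar X_{i,n}-\mu_i|.
\]
Doob's $L^2$ inequality for backward martingales gives $L\,\E\omega^2=O(\sqrt\ell)$. On $\cG$ we have $\omega\le2\ell^{5/4}/\sqrt L=o(\rho)$. We now work on $\cG$.

For $\nu_S$ close to $\mu_S$, the array $(\nu_S,\mu_{\cP\setminus S})$ is regular with support $S$. So its optimal allocation is the unique solution of $\Opt(\nu,1,S)$. By (iii), this solution and its minimizers are Lipschitz in $\nu_S$. In particular $\hat w=w+O(\omega)$.

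At stage $t=sL$ of the loop for $j$, put
\[
\Phi(\eta)=\varphi_{1j}(\eta;N,\hat\mu),\qquad\psi_s(\eta)=\varphi_{1j}(\eta;w^s,\mu).
\]
For the pairs of arms $1$ and $j$ in $S$, we have $N_i/L=w_i^s+O(\omega)$ and $\hat\mu_i=\mu_i+O(\omega)$. Their terms, and the $\eta$-derivatives of these terms, are Lipschitz in $\hat\mu_i$ near $\mu_i$, uniformly on $J_j$. The pairs outside $S$ contribute $O(\ell^4)$ to $\Phi$ and to its one-sided derivatives on $J_j$. Writing $\Phi'$ for either one-sided derivative, we get
\begin{equation}\label{eq:approx}
|\Phi/L-\psi_s|+|\Phi'/L-\psi_s'|=O(\omega)\quad\text{uniformly on }J_j.
\end{equation}
The derivative $\psi'_s$ is negative at the left end of $J_j$ and positive at the right end, uniformly for $s\in[1/2,2]$. So the convex function $\Phi$ has its minimizer $\hat\eta$ in $J_j$, and $Z_{1j}(N,\hat\mu)/L=z(s)+O(\omega)$.

Now $z(1)=1$ and $z'\ge z'(2)>0$ on $[1/2,2]$. By~\eqref{eq:sandwich}, the test first passes at a stage $t_j=L(1+O(\omega))$. In particular $t_j$ is not the first stage, and \textsc{Fallback} is not called on $\cG$.

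\paragraph{Step 6. Prove $\E Y_j\le L+e_j\ell/2+O(\sqrt\ell)$.}
Consider stage $t_j-1$, on $\cG$. Here \eqref{eq:approx} holds with $\psi_1$ in place of $\psi_s$. The function $\psi_1$ is strongly convex near $\eta_j$, and $\psi_1'(\eta_j)=0$. Therefore
\begin{equation}\label{eq:quad}
\hat\eta=\eta_j+O(\omega),\qquad\Phi(\eta_j)-Z_{1j}(N,\hat\mu)\le|\Phi'(\eta_j)|\,|\hat\eta-\eta_j|=O(L\omega^2).
\end{equation}
Both $\hat\theta_S$ and $a_j(v)$ equal $\theta_S^j+O(\omega)$. So the test uses $\Gamma=\Gamma_j(v)$.

We count the cells $v'$ that enter $\Gamma_j(v)$. Their $S$-coordinates are $o(1)$ from $\mu_S$, on a grid of mesh $h=\ell^{-2}/\lceil\sqrt L\rceil$, and $\rho/h=O(\ell^4)$.
\begin{itemize}
\item For $i\in S\setminus R_j$ we have $a_j(v')_i=v'_i$. This leaves $O(\ell^4)$ choices for $v'_i$.
\item For $i\in R_j$ we have $a_j(v')_i=\eta_j(v'_S,\mu_{\cP\setminus S})\pm\zeta_i$. If $\partial\eta_j/\partial\mu_{i_0}\ne0$ for some $i_0\in R_j$, this leaves $O(\ell^4)$ choices for $v'_{i_0}$ once the other coordinates are fixed.
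\item Each of the remaining $e_j$ coordinates has at most $\lceil\sqrt L\rceil$ values.
\end{itemize}
Thus $\log(Q\Gamma)\le e_j\ell/2+O(\log\ell)$. The test failed at this stage, so
\[
Z_{1j}(N,\hat\mu)\le L+e_j\ell/2+O(\log\ell).
\]

Next, $Y_j\le\Phi(\eta_j)$ term by term. To see this, let $i\in\cP_1$ with $\theta_i^j<\mu_i$. The difference $d(u,\theta_i^j)-d(u,\mu_i)$ is at most $d(u,\theta^j_i)$ for $u\ge\theta^j_i$, and at most $0$ for $u<\theta_i^j$. Arm $j$ is symmetric, and terms with $\theta^j_i=\mu_i$ vanish in $Y_j$.

Let $\Xi$ be the largest absolute deviation of a reward from its mean, among the first $L^2$ rewards of all pairs. Then $\E\Xi=O(\sqrt\ell)$. Stage $t_j$ adds $O(1)$ pulls, which change $Y_j$ by $O(1+\Xi)$. After that, arms $1$ and $j$ are not pulled again. With~\eqref{eq:quad}, the final value satisfies
\[
Y_j\le L+e_j\ell/2+O(\log\ell+L\omega^2+\Xi)\quad\text{on }\cG.
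\]
In all cases $|Y_j|=O(L\ell(1+\Xi))$. By~\eqref{eq:bad} and $\E[\Xi;\Xi>\ell]=O(L^2\ell e^{-\ell^2/2})$, the event $\cG^c$ contributes $o(1)$ to $\E Y_j$. This proves the claim.

\paragraph{Step 7. Conclude.}
Take expectations in~\eqref{eq:decomp} and insert Steps~4 and~6. Adding the $o(1)$ expected cost of \textsc{Fallback} gives
\[
\E\Lambda\le C^*L+G\ell+\frac12\sum_{j\ne1}q_je_j\,\ell+O(\ell^{7/8}).
\]
Since $\ell\le\log L+1$, this is the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:upB}}

Rescale the costs so that $\lambda\up1=1$. A round gives each pair at most one credit. So $N_i+1\le t$ at the start of round $t$, and $\Lambda$ is at most the number $\tau$ of completed rounds.

\paragraph{Step 1. Correctness.}
Fix $k\ne1$. By the Gaussian method of mixtures~\cite{robbins70},
\[
\prod_{i\in\cP_k\cup\cP_1}(N_i+1)^{-1/2}\exp\frac{N_i^2(\hat\mu_i-\mu_i)^2}{2(N_i+1)}
\]
is a nonnegative supermartingale starting at $1$. Since $\mu\in\mathcal A_{k1}$ and $N_i^2/(N_i+1)\ge(N_i-1)_+$, it is at least $t^{-M}\exp Z_{k1}((N-1)_+,\hat\mu)$ in round $t$. If $k$ is output, the supermartingale has therefore reached $K/\delta$. Ville's inequality and a union bound over $k$ give $\delta$-correctness.

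\medskip
Call a round \emph{good} if $|\hat\mu_i-\mu_i|\le s_i$ for all $i$ at its start. By (F3), round $t$ is bad with probability at most $2(KMt)^{-3}$. So the number $F$ of bad rounds has $\E F\le1$.

Fix a completed good round $T$, and put $b=b_T$. We bound the number of good rounds before $T$. Define the true margins $g_i(\eta)=(\mu_i-\zeta_i-\eta)_+$ for $i\in\cP_1$, and $g_i(\eta)=(\eta-\mu_i-\zeta_i)_+$ otherwise. They are at most $1$ for $\eta\in[0,1]$. Below, all implied constants are universal.

\paragraph{Step 2. There are at most $19MbC^*$ good search rounds.}
Let $w$ be an optimal allocation. The function $\sum_{i\in\cP_1}w_ig_i(\eta)^2$ is at least $2$ at the second largest true mean, and it is $0$ at the largest. Choose $\eta^\circ$ strictly between them at which it equals $1$. Feasibility of $w$ gives $\sum_{i\in\cP_k}w_ig_i(\eta^\circ)^2\ge1$ for every arm $k$. So the numbers $h_k=\min_{i\in\cP_k}\lambda_i/g_i(\eta^\circ)^2$ satisfy $1\le h_k\le\sum_{i\in\cP_k}\lambda_iw_i$, and
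\begin{equation}\label{eq:h}
K\le\sum_kh_k\le C^*.
\end{equation}

In a good round, each interval $[\LCB_k,\UCB_k]$ contains $\mu_k\up M$. If the two selected arms satisfy $\LCB_k>\UCB_{k'}$, then $k=1$ and
\begin{equation}\label{eq:optimism}
g_i\le\tilde g_i\le g_i+\min\{1,2s_i\}\le g_i+4\sqrt{b/(N_i+1)}\quad\text{on }[0,1].
\end{equation}
Hence $w$ is feasible in~\eqref{eq:optimistic}. The round is then an allocation round with $\tilde C\le C^*$.

Call an arm \emph{unresolved} if its interval contains $\eta^\circ$. Suppose that neither selected arm is unresolved in a good round. Since $\UCB_k\ge\UCB_1>\eta^\circ$, we get $\LCB_k>\eta^\circ$, and so $k=1$. Then $\LCB_{k'}<\eta^\circ$, which gives $\UCB_{k'}<\eta^\circ<\LCB_k$. Thus every good search round selects an unresolved arm.

Let arm $k$ be unresolved in a good round, and let $i$ attain $h_k$. Then $2s_i\ge g_i(\eta^\circ)$, so $x_i<N_i+1\le9b/g_i(\eta^\circ)^2$. A search round selecting $k$ adds $1/(2M\lambda_i)$ to $x_i$. This can happen at most $18Mbh_k+1\le19Mbh_k$ times. Summing over $k$ and using~\eqref{eq:h} proves the claim.

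\paragraph{Step 3. Bound the number $T'$ of good allocation rounds.}
Let $N$ and $\hat\mu$ be the statistics at the start of round $T$. The algorithm did not stop there, so for some $j\ne1$,
\[
Z_{1j}((N-1)_+,\hat\mu)<\log(K/\delta)+M\log T\le L+Mb.
\]
Sums over $i$ below run over the $2M$ pairs of arms $1$ and $j$. Margins are $1$-Lipschitz in the means, and $\sum_iN_i(\hat\mu_i-\mu_i)^2\le4Mb$. By the triangle inequality, some $\eta$ has
\[
\Big(\sum_i(N_i-1)_+\,g_i(\eta)^2\Big)^{1/2}\le\sqrt{2(L+Mb)}+2\sqrt{Mb}.
\]
Projecting $\eta$ onto $J_j\subseteq[0,1]$ increases none of these margins, so we may take $\eta\in[0,1]$. Then
\begin{equation}\label{eq:Psi}
\Psi:=\sum_i(N_i+1)g_i(\eta)^2\le2L+O(\sqrt{MLb}+Mb).
\end{equation}

Let $y_{it}$ be the credit given to $i$ in round $t$, and $N_{it}$ its count at the start of that round. By~\eqref{eq:optimistic} and~\eqref{eq:optimism}, each good allocation round $t$ satisfies
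\[
\frac2{C^*}\le\sum_iy_{it}\Big(g_i(\eta)+4\sqrt{b/(N_{it}+1)}\Big)^2.
\]
We have $\sum_{t<T}y_{it}<N_i+1$. The rounds that share one value of $N_{it}$ give pair $i$ at most two credits in total. Hence
\[
\sum_{t<T}\frac{y_{it}}{\sqrt{N_{it}+1}}\le4\sqrt{N_i+1},\qquad\sum_{t<T}\frac{y_{it}}{N_{it}+1}\le2(1+\log T)\le2b.
\]
Sum over the rounds, expand the square, and apply the Cauchy--Schwarz inequality to the cross term. This gives
\[
\frac{2T'}{C^*}\le\Psi+32\sqrt{2Mb\Psi}+64Mb^2.
\]
With~\eqref{eq:Psi}, we obtain $T'\le C^*\big(L+O(\sqrt{MLb}+Mb^2)\big)$.

\paragraph{Step 4. Solve for the cost.}
Since $F<\infty$ almost surely and $b_T$ grows logarithmically, Steps~2 and~3 show that $\tau$ is finite. Taking $T$ to be the last completed good round, if there is one, gives
\[
\tau\le F+1+C^*\big(L+O(\sqrt{MLb_\tau}+Mb_\tau^2)\big).
\]
If $\tau>2(F+1)$, then $\tau=O(C^*M(1+L)b_\tau^2)$. Because $K\le C^*$ by~\eqref{eq:h} and $b_\tau=4\log(KM\tau)$, this forces $b_\tau=O(B)$. In all cases, therefore,
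\[
\Lambda\le\tau\le2(F+1)+C^*\big(L+O(\sqrt{MLB}+MB^2)\big).
\]
Take expectations. The term $2(\E F+1)\le4$ is absorbed, since $C^*\ge2$ and $B\ge\log2$.\qed

\end{document}
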